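# Exact finite-size fluctuations of randomly wired binary networks with arbitrary out-degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fluctuations of the population activity in networks of $N$ identical binary units with a fixed number of inputs, wired uniformly at random with arbitrary prescribed out-degrees. Suppose that the initial states are i.i.d. and that the largest out-degree is $o(N)$. For every gain function, over finite times, the deviation from mean-field theory is asymptotically a Gaussian term of order $N^{-1/2}$ plus a sum of independent filtered binary signals weighted by the excess out-degrees. This gives a sharp criterion for Gaussian fluctuations when the linear feedback does not vanish, and the power spectrum of noisy units at a linearly stable fixed point.

We prove the same law for the invariant measure in two regimes. The first consists of noisy monotone gains with a globally and linearly stable mean-field map. The second consists of inhibitory networks with equal out-degrees, a smooth gain such as the error function, and coupling below a constant independent of the in-degree. It contains chaotic balanced states, and there we center at the stationary mean. For out-degrees of order $N$ we derive the exact stochastic mean-field equation over finite times. Stationary fluctuations of strongly coupled chaotic networks are not settled here.

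---

Mean-field theory (MFT) replaces a large asymmetric network by an equation for its mean activity. On sparse random networks this works because the inputs of a unit have disjoint histories [2,3]. A finite network fluctuates around the solution, and Farkhooi and Stannat [1] set out to describe these fluctuations at finite in-degree. They proposed an Ornstein–Uhlenbeck process for homogeneous networks. They also found, by simulation and a first-order correction, that one unit of extensive out-degree keeps the activity random as $N\to\infty$. The exact law in both cases, and all networks in between, were left open.

Second-order statistics have been computed by linear-response and moment closures [4], and such calculations show that a broad out-degree distribution enhances correlations [5]. In linear models, heavy-tailed influence is known to produce anomalous aggregate fluctuations [6]. Rigorous results for nonlinear dynamics include laws of large numbers on sparse graphs [7], variance bounds on general networks [8], and central limit theorems for diffusions at diverging degree [9]. With bounded degrees, asymptotic normality at a fixed time follows from local dependence. In this letter we identify the fluctuation law for every out-degree sequence, without a closure approximation, and we carry it to the invariant measure in two regimes. All proofs are in the Supplemental Material.

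The *model network* has states $n_i\in\{0,1\}$, $i=1,\dots,N$. Unit $i$ has inputs $\sigma_1(i),\dots,\sigma_K(i)$. At rate one it is updated and set to 1 with probability $f(n_{\sigma_1(i)},\dots,n_{\sigma_K(i)})$. The in-degree $K$ and the gain $f:\{0,1\}^K\to[0,1]$ are arbitrary and do not depend on $N$. The case considered in [1] is
$$f(x)=\varphi\Big(\bar JK^{-\gamma}\sum_kx_k+K^{1-\gamma}\mu_0\Big).\tag{1}$$

We prescribe out-degrees $d_1\ge\dots\ge d_N\ge0$ with sum $NK$. Unit $j$ receives $d_j$ stubs, and the stubs are matched uniformly to the $NK$ inputs. Repeated inputs and self-connections are allowed. Choosing all inputs independently and uniformly gives a mixture of these ensembles. Unless stationarity is specified, the initial states are i.i.d. with mean $m(0)\in(0,1)$ and independent of the wiring.

Let $\bar f$ be the multilinear extension of $f$ and put $F(m)=\bar f(m,\dots,m)$. The MFT for $\bar n=N^{-1}\sum_in_i$ is
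$$\dot m=-m+F(m).\tag{2}$$
The out-degrees enter through
$$c_j=\frac{d_j-K}{NK},\qquad \Delta^2=\sum_jc_j^2,\qquad \varepsilon^2=\frac1N+\Delta^2 .\tag{3}$$
The column-sum condition of [1, Eq. (10)] is exactly $\Delta\to0$, or equivalently $d_1=o(N)$.

The *finite-size* law is built from a single-unit signal. Run the dynamics on the infinite tree in which every unit has $K$ inputs of its own, and let $y(t)$ be the state of the root minus $m(t)$. Let $\mathcal Ry$ be the linear response of Eq. (2) to this signal:
$$\mathcal Ry(t)=\int_0^t\exp\Big(\int_s^t[F'(m(u))-1]\,du\Big)F'(m(s))\,y(s)\,ds .$$
Let $\Gamma$ be the centered Gaussian process with
$$\mathrm E\,\Gamma(t)\Gamma(s)=\mathrm E\big[(y+\mathcal Ry)(t)\,(y+\mathcal Ry)(s)\big]-\frac1K\,\mathrm E\big[\mathcal Ry(t)\,\mathcal Ry(s)\big].\tag{4}$$
The proof shows that this is a covariance. With independent copies $y^{(j)}$ of $y$, also independent of $\Gamma$, define
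$$\eta_N(t)=\frac{\Gamma(t)}{\sqrt N}+\sum_{j=1}^N\frac{d_j-K}{NK}\,\mathcal Ry^{(j)}(t).\tag{5}$$

We write $X_N\simeq\eta_N$ if, for any finitely many times $t_l$, the bounded Lipschitz distance between the law of $(X_N(t_l)/\varepsilon)_l$ *given the wiring* and the law of $(\eta_N(t_l)/\varepsilon)_l$ tends to zero in probability.

**Theorem 1.** *For every gain and every sequence of out-degrees with $\Delta\to0$,*
$$\bar n-m\simeq\eta_N .$$
*If $m(t)$ converges to a fixed point with $F'<1$, the times may grow as $o(\log(1/\varepsilon))$. If $F'(m(t))$ is not identically zero, then all limit laws at fixed times are Gaussian if and only if*
$$d_1^2=o\Big(\sum_jd_j^2\Big).\tag{6}$$

The quantity whose vanishing was used in [1] as a criterion for a deterministic limit therefore also sets the size of the fluctuations. The network behaves as if it had $\varepsilon^{-2}=(\sum_jd_j)^2/\sum_jd_j^2$ units.

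In a *steady state* the covariance is explicit. Let $F(m_*)=m_*$, and put $a=F'(m_*)$, $v=m_*(1-m_*)$ and
$$\Psi(c)=\sum_{\emptyset\ne I\subset\{1,\dots,K\}}\big(\partial_I\bar f(m_*,\dots,m_*)\big)^2c^{|I|}.$$

**Theorem 2.** *Let $0<f<1$, $m(0)=m_*$ and $a<1$. As $t\to\infty$, $\mathrm E\,y(t+\tau)y(t)$ converges to the even function $C$ determined by*
$$C(0)=v,\qquad C'(\tau)=-\Big(C^2-2\int_0^C\Psi\Big)^{1/2}\quad(\tau>0).\tag{7}$$
*The covariance of $\eta_N$ converges to the stationary covariance with spectrum*
$$S(\omega)=\frac{\hat C(\omega)}{\omega^2+(1-a)^2}\left[\frac{1+\omega^2-a^2/K}{N}+a^2\Delta^2\right].\tag{8}$$
*Moreover, $N\omega^2S(\omega)\to2\big(v^2-2\int_0^v\Psi\big)^{1/2}$ as $\omega\to\infty$.*

Equation (7) is a finite-$K$ form of the familiar particle-in-a-potential equation for autocorrelations [10]. Equation (8) has the structure anticipated by linear-response theory [4,5], and here it is exact at any coupling.

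For comparison, read the Ornstein–Uhlenbeck approximation of [1] with its drift evaluated at $\bar n$, and keep all its remainder terms. Its spectrum is then $2v/[N(\omega^2+(1-a)^2)]$. By the last statement of Theorem 2, this differs from Eq. (8) for every nonconstant gain with $0<f<1$. A unit is correlated with its own inputs, so it flips less often than that approximation assumes.

The tree approximation holds only for logarithmically long times, so the *invariant measure* needs separate arguments. It is unique when $0<f<1$. Below, $\eta_N$ denotes the stationary version of Eq. (5), obtained by starting from $m_*$ at time $-L$ and letting $L\to\infty$.

**Theorem 3.** *Let the network be stationary.*

*(a) Suppose that $0<f<1$ and that $f$ is nondecreasing in all inputs or nonincreasing in all inputs. Suppose that $F\circ F$ has a single fixed point $m_*$, and that $|F'(m_*)|<1$. Then $\bar n-m_*\simeq\eta_N$ for every sequence of out-degrees with $\Delta\to0$.*

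*(b) Let $d_j=K$ for all $j$, and condition the wiring to have no repeated inputs or self-connections. Let $f$ be given by Eq. (1) with $\gamma=1/2$, where $\varphi:\mathbb R\to(0,1)$ is increasing, twice continuously differentiable, and satisfies, for some $b$,*
$$\varphi'(u')^2\le b\,\varphi(u)(1-\varphi(u)),\qquad \varphi''(u')^2\le b\,\varphi'(u)\qquad(|u-u'|\le1).\tag{9}$$
*There is $J_0>0$, depending only on $b$, such that for all $-J_0\le\bar J<0$, all $K$ and all $\mu_0$,*
$$\bar n-\langle\bar n\rangle\simeq\eta_N=\Gamma/\sqrt N .$$
*Here $\langle\bar n\rangle$ is the stationary mean for the given wiring, and it converges in probability to the unique fixed point $m_*$. With probability tending to one, the mixing time is $O(\log N)$.*

For excitatory networks, part (a) covers every coupling at which $F$ has a single, noncritical fixed point. For a monotone gain, $|a|>1$ is the damage-spreading criterion for chaos [11], so part (a) stops where chaos begins.

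Part (b) goes past this point. The logistic gain and the error-function gain of [1] satisfy Eq. (9). For these gains and $0<\mu_0<|\bar J|$, the mean input at $m_*$ stays bounded as $K$ grows, since otherwise $F(m_*)=m_*$ would fail. Hence $a$ is of order $-\sqrt K$. As $J_0$ does not depend on $K$, part (b) contains chaotic balanced states [3] at every sufficiently large finite $K$.

We turn to *two scenarios* with inhomogeneous out-degrees. In the first, $d_j$ is proportional to $j^{-1/\alpha}$, up to rounding. For $\alpha>2$, Theorem 1 gives Gaussian fluctuations of order $N^{-1/2}$. For $\alpha=2$ they are Gaussian of order $(\log N/N)^{1/2}$. For $1<\alpha<2$,
$$N^{1-1/\alpha}(\bar n-m)\ \Longrightarrow\ \Big(1-\frac1\alpha\Big)\sum_{j\ge1}j^{-1/\alpha}\,\mathcal Ry^{(j)}$$
in finite-dimensional distributions. This state lies between the two considered in [1]. The MFT is deterministic, but its leading correction resolves the flips of individual units.

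In the second scenario, $d_j/(NK)\to\rho_j$ for each $j$. Put $\rho_0=1-\sum_{j\ge1}\rho_j$, and define a *core network* on hubs $j=1,2,\dots$ as follows. Each input of each hub is, independently, hub $j$ with probability $\rho_j$ or a new unit with probability $\rho_0$. New units choose their inputs in the same way. Let $h_j(t)$ be the state of hub $j$ in this network.

**Theorem 4.** *For every gain, the finite-dimensional laws of $\bar n$, averaged over the wiring, converge to those of the solution of*
$$\dot\mu=-\mu+F\Big(\rho_0\mu+\sum_{j\ge1}\rho_jh_j(t)\Big),\qquad\mu(0)=m(0).\tag{10}$$
*Independent runs on one wiring converge jointly to independent runs on one core. If $\rho_1>0$ and $F$ is strictly monotone, then $\mu$ is random even given the wiring of the core.*

Equation (10) is the exact counterpart of the first-order hub correction in [1], for an ensemble in which a hub may occupy several inputs of one unit. Every sequence of out-degrees has a subsequence covered either by Theorem 1 or by Theorem 4 with $\rho_1>0$.

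In this *letter* the finite-time fluctuations have thus been classified for all out-degrees and all gains. The stationary results are less complete. They do not cover multistable networks, extensive hubs, or chaotic networks with unequal out-degrees or strong coupling. We do not claim that $J_0$ reaches the couplings simulated in [1], and in Theorem 3(b) we have not shown that $\langle\bar n\rangle-m_*=o(N^{-1/2})$. Whether Eq. (8) describes the invariant measure throughout the monostable chaotic phase remains open.

## Supplemental Material

Constants $C_0,c>0$ may change from line to line and do not depend on $N$. Write $p_j=d_j/(NK)$ and $\tilde p_j=p_j+1/N$. Then $\sum_jp_j^2=\varepsilon^2$, and $\sum_j\tilde p_j^{\,r}\le(2\varepsilon)^r$ for $r\ge2$.

### Locality, response and coincidences

We construct the dynamics from independent Poisson clocks with uniform labels. At a ring with label $z$, the unit is set to 1 if $z$ is below its gain.

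For a word $w=k_1\cdots k_r$, let $\sigma_w(i)$ be the unit reached from $i$ by following the inputs $k_1,\dots,k_r$. Distance from $i$ is the length of the shortest such word. A discrepancy at distance $D$ can reach $i$ only through $D$ chronologically ordered rings along a path. Within time $T$ this has probability at most
$$e(T,D)=(KT)^D/D!\,.\tag{S1}$$
This bound also defines the dynamics on infinite networks.

On the tree the inputs of a unit are independent, so every unit has mean $m(t)$. They remain independent given the trajectory $y_w$ of the unit at $w$, as long as we consider units between $w$ and the root. Since $\bar f$ is affine in each argument,
$$\mathrm E[y(t)\mid y_w]=R_wy_w(t),\tag{S2}$$
where $R_\emptyset$ is the identity and
$$R_{kw}y(t)=\int_0^te^{-(t-u)}\,\partial_k\bar f(m(u),\dots,m(u))\,R_wy(u)\,du .$$
On $[0,T]$ we have $\|R_w\|\le T^{|w|}/|w|!$ in the supremum norm. The sum $x=\sum_{w\ne\emptyset}R_wy$ solves $\dot x=-x+F'(m)(x+y)$ with $x(0)=0$. Hence $\sum_{w\neq\emptyset}R_w=\mathcal R$.

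We reveal the wiring by a sequence of *draws*: first some independent uniform roots, then stubs sampled without replacement. Call a draw *marked* if its unit also occurs in another draw.

**Lemma 1.** *Among $\Lambda$ draws, at least $r\ge2$ are marked with probability at most $C_r(\Lambda\varepsilon)^r$.*

*Proof.* We may assume $\Lambda\varepsilon\le1$. On the event in question there are disjoint blocks of draws, each of size at least two and with total size $n\in\{r,r+1\}$, on each of which the unit is constant. There are at most $C_r\Lambda^n$ choices of blocks. Each choice has probability at most $C_r\prod_B\sum_j\tilde p_j^{\,|B|}\le C_r(2\varepsilon)^n$. ∎

### Proof of Theorem 1

*Moments.* Fix $q$ and times $t_1,\dots,t_q\le T=o(\log(1/\varepsilon))$. For independent uniform roots $i_l$, averaging also over the wiring,
$$M:=\mathrm E\prod_l[\bar n(t_l)-m(t_l)]=\mathrm E\prod_l[n_{i_l}(t_l)-m(t_l)].$$

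Explore breadth first from all roots together to depth $D=\lfloor c\log(1/\varepsilon)\rfloor$, revealing the inputs of each unit only once. Choose $c$ so small that there are at most $\Lambda=O(\varepsilon^{-1/(4q+2)})$ draws. Then $e^{KT}=\varepsilon^{-o(1)}$, while $e(T,D)$ is smaller than every power of $\varepsilon$. Up to this error we may attach disjoint infinite trees to all unexplored inputs.

Each root *owns* its own draw. The draws of the inputs of a unit belong to the owner of the first draw of that unit. There are three cases.

1. At least $q+1$ draws are marked. By Lemma 1 this contributes $O((\Lambda\varepsilon)^{q+1})$.
2. At most $q$ draws are marked and some root owns none of them. That root has a tree disjoint from everything else, so the conditional moment is zero.
3. Each root $i_l$ owns exactly one marked draw, at a word $w_l$.

In case 3, the coincidences define a partition $\mathcal P$ of $\{1,\dots,q\}$ without singletons. The roots of a block share one unit together with its tree, and are otherwise disjoint. Given the trajectories of the shared units, the roots are independent. By Eq. (S2), the conditional moment is
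$$\prod_{B\in\mathcal P}\mathrm E\prod_{l\in B}R_{w_l}y(t_l).$$

The pair $(\mathcal P,(w_l))$ determines the positions of the $q$ marked draws in the exploration. Let $r_B$ be the number of $l\in B$ with $w_l\ne\emptyset$, and let $(d)_r$ denote a falling factorial. These $q$ positions show exactly the partition $\mathcal P$ with probability
$$(1+O(1/N))\sum_{(j_B)\ \mathrm{distinct}}\ \prod_BN^{-(|B|-r_B)}\frac{(d_{j_B})_{r_B}}{(NK)^{r_B}} .$$
Excluding further coincidences changes this by $O((\Lambda\varepsilon)^{q+1})$, and there are $O(\Lambda^q)$ pairs $(\mathcal P,(w_l))$. Adding the words longer than $D$ costs less than any power of $\varepsilon$. Summing over words, we obtain
$$M=\sum_{\mathcal P}\ \sum_{(j_B)\ \mathrm{distinct}}\ \prod_BM_{j_B}(B)+O(\varepsilon^{q+1/3}),\tag{S3}$$
where
$$M_j(B)=\sum_{A\subset B}N^{-|B\setminus A|}\frac{(d_j)_{|A|}}{(NK)^{|A|}}\ \mathrm E\Big[\prod_{l\in B\setminus A}y(t_l)\prod_{l\in A}\mathcal Ry(t_l)\Big].$$

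*Cumulants.* Take commuting variables with $x_l^2=0$. The main term of Eq. (S3) is the coefficient of $x_1\cdots x_q$ in
$$\prod_j\Big(1+\sum_{|B|\ge2}M_j(B)\prod_{l\in B}x_l\Big),$$
and the same holds for every subset of the indices. Taking logarithms, the joint cumulant is $\sum_j\kappa_j+o(\varepsilon^q)$. Here $\kappa_j$ is the formal cumulant associated with the moments $M_j(B)$ and with zero first moments.

For $q=1$ the sum vanishes. For $q=2$ we use
$$\sum_j\frac{(d_j)_2}{(NK)^2}=\frac1N-\frac1{NK}+\Delta^2,$$
and the sum is $N^{-1}$ times the right side of Eq. (4), plus $\Delta^2\,\mathrm E[\mathcal Ry(t_1)\mathcal Ry(t_2)]$. The case $d_j\equiv K$ shows that Eq. (4) is a covariance.

For $q\ge3$ we use
$$M_j(B)=c_j^{|B|}\,\mathrm E\prod_{l\in B}\mathcal Ry(t_l)+O\big(\varepsilon^{-o(1)}\tilde p_j^{\,|B|-1}/N\big)$$
and $\sum_j\tilde p_j^{\,q-1}/N=O(\varepsilon^{q+1})$. Up to $o(\varepsilon^q)$, the sum is $\sum_jc_j^q$ times the joint cumulant of the $\mathcal Ry(t_l)$. Thus every cumulant of $(\bar n-m)/\varepsilon$ differs from that of $\eta_N/\varepsilon$ by $o(1)$.

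The variables $\mathcal Ry(t_l)$ are uniformly bounded, both at fixed times and under the stability hypothesis. By Hoeffding's inequality, $\eta_N/\varepsilon$ is uniformly sub-Gaussian. Its subsequential limits are therefore determined by their moments, which proves the approximation averaged over the wiring.

*Fixed wiring.* Repeat the calculation with each index $l$ assigned to one of two independent runs on the same wiring. The only change is that $y$ is replaced by two independent copies. The pair of runs is therefore approximated by two independent copies of $\eta_N$. For each bounded Lipschitz test function, the expectation given the wiring then has vanishing variance. Together with tightness, this proves $\bar n-m\simeq\eta_N$.

*Gaussian criterion.* Condition (6) is equivalent to $\max_j|c_j|/\varepsilon\to0$. If it holds, Lindeberg's theorem applies to Eq. (5). Otherwise $c_1/\varepsilon\to\theta>0$ along a subsequence, and every further limit has $\theta\,\mathcal Ry(t)$ as an independent summand. This summand is bounded. It is nonconstant for some $t$, because $\mathcal Ry\equiv0$ would force $F'(m)y=0$, whereas $\mathrm E\,y^2=m(1-m)>0$. By Cramér's decomposition theorem, the limit is not Gaussian. ∎

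### Proof of Theorem 2

Let $C(\tau;t)=\mathrm E\,y(t+\tau)y(t)$. Expand $\bar f$ around $m_*$ and use the independence of the input trajectories. The gains of the root at two times then have covariance $\Psi$ of the corresponding value of $C$. Conditioning on the last updates of the root before $t+\tau$ and before $t$ gives
$$C(\tau;t)=ve^{-\tau}+\int_0^\tau\!ds\,e^{-(\tau-s)}\int_0^t\!du\,e^{-u}\,\Psi\big(C(s+u;t-u)\big).\tag{S4}$$

The polynomial $\Psi$ has nonnegative coefficients, and $\Psi(v)=\mathrm{Var}f=v-\mathrm Ef(1-f)<v$. Hence $\Psi(x)\le\lambda x$ on $[0,v]$ for some $\lambda<1$.

The Picard iterates of the Volterra equation (S4), started from zero, lie in $[0,v]$ and are nondecreasing in $t$. So $C(\tau;t)$ increases to a solution $C(\tau)$ of Eq. (S4) with $t=\infty$. Differentiating twice gives
$$C''=C-\Psi(C)\ge(1-\lambda)C\qquad(\tau>0).$$
As $C$ is bounded and convex, $C$ and $C'$ tend to zero. Multiplying by $C'$ and integrating gives Eq. (7), and with it exponential decay.

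The transfer function of $\mathcal R$ is $a/(1-a+i\omega)$, so Eqs. (4) and (5) give Eq. (8). On the whole line, $C-C''=\Psi(C)-2C'(0+)\delta_0$. Hence $(1+\omega^2)\hat C(\omega)\to-2C'(0+)$, which gives the last statement. ∎

### Proof of Theorem 3(a)

We use a deterministic flow as a test function, as in Stein's method for mean-field models [12]. Let $\Phi_t$ be the flow on $[0,1]^N$ of
$$\dot x_i=-x_i+\bar f(x_{\sigma_1(i)},\dots,x_{\sigma_K(i)}),$$
and let $\bar\Phi_t$ be the average of its coordinates.

*Derivatives of the flow.* Let $m^\pm$ start from $m^-=0$ and $m^+=1$. They solve $\dot m^\pm=-m^\pm+F(m^\pm)$ for nondecreasing $f$, and $\dot m^\pm=-m^\pm+F(m^\mp)$ for nonincreasing $f$. Both are monotone in time and converge to fixed points of $F\circ F$, hence to $m_*$. By comparison, every coordinate of $\Phi_t(x)$ lies in $[m^-(t),m^+(t)]$.

By monotonicity, $\sum_k|\partial_k\bar f(m_*,\dots,m_*)|=|a|<1$. Choose $\alpha_k>|\partial_k\bar f(m_*,\dots,m_*)|$ with $\sum_k\alpha_k<1$. After a fixed time, $|\partial_k\bar f|\le\alpha_k$ along every orbit, and before that time $|\partial_k\bar f|\le1$. Put $\alpha_w=\alpha_{k_1}\cdots\alpha_{k_r}$. For a suitable constant $t_1$, the $(i,j)$ entry of the linearized flow over any interval of length $t$ is then at most $\sum_{w:\sigma_w(i)=j}\lambda_t(w)$ in absolute value, where
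$$\lambda_t(w)=e^{-t}\frac{(t+t_1)^{|w|}}{|w|!}\,\alpha_w,\qquad\sum_w(1+|w|)^2\lambda_t(w)\le C_0e^{-ct}.$$

Since $\partial_k^2\bar f=0$ and $|\partial_k\partial_{k'}\bar f|\le2$, variation of constants gives
$$\sum_j\sup_x|\partial_j^2\Phi_t(x)_i|\le2\int_0^t\!ds\sum_{w,w',w''}\sum_{k\ne k'}\lambda_{t-s}(w)\lambda_s(w')\lambda_s(w'')\,\mathbf 1\{\sigma_{wkw'}(i)=\sigma_{wk'w''}(i)\}.$$

Two different words from one uniform root can end at the same unit only if some draw is marked. The same is true of any two words from two independent roots. By Lemma 1 this has probability at most $C_0(1+\text{total length})^2\varepsilon^2$. Therefore
$$U_t=\sum_j\sup|\partial_j^2\bar\Phi_t|,\qquad V_t=\sum_j\sup|\partial_j\bar\Phi_t|^2$$
satisfy
$$\mathrm E(U_t+V_t)\le C_0e^{-ct}\varepsilon^2\quad\text{for all }t\ge0.\tag{S5}$$

*Martingale decomposition.* Let $n$ be stationary. Let $n^L$ start at time $-L$ from i.i.d. states of mean $m_*$ and use the same clocks. Itô's formula for $u\mapsto\bar\Phi_{t-u}(n^L(u))$ gives
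$$\bar n^L(t)=\bar\Phi_{t+L}(n^L(-L))+\mathcal M^L+O\Big(\int_0^\infty U_s\,ds\Big),$$
where $\mathcal M^L$ is the compensated sum of the jumps.

The first term is $m_*$ up to an $L^1$ error $C_0e^{-c(t+L)}\varepsilon$. Indeed, replacing the initial states by their means one at a time changes its expectation by at most $U_{t+L}$, and its variance given the wiring is at most $V_{t+L}$ by the Efron–Stein inequality. For $n$ the same formula holds from time $-\infty$, with first term $m_*$ and a martingale $\mathcal M$.

At an update of unit $j$ at time $t-r$, the jump of $\Phi_r(\cdot)_i$ is at most $\sum_{w:\sigma_w(i)=j}\lambda_r(w)$. Let $\mathcal A$ be the event that $t-r<-L$, or that $n$ and $n^L$ differ within distance $D$ of $i$ at that time. Outside $\mathcal A$ the two jumps differ by at most $2e(r,D)$, because the locality bound (S1) also holds for the flow. The Itô isometry gives, for independent uniform roots $i,i'$,
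$$\mathrm E|\mathcal M-\mathcal M^L|^2\le4\int_0^\infty\!dr\sum_{w,w'}\lambda_r(w')\,\mathrm E\Big[\mathbf 1\{\sigma_w(i)=\sigma_{w'}(i')\}\min\{\lambda_r(w),\mathbf 1_{\mathcal A}+e(r,D)\}\Big].\tag{S6}$$

After division by $\varepsilon^2$, the integrand is dominated by $C_0(1+|w|+|w'|)^2\lambda_r(w)\lambda_r(w')$. We claim that, for fixed $r,w,w',D$,
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \varepsilon^{-2}\,\mathrm P\big(\sigma_w(i)=\sigma_{w'}(i'),\ \mathcal A\big)=0.\tag{S7}$$

To see this, enclose $n$ and $n^L$ between bounding processes started from all zeros and all ones at time $t-r-s\ge-L$. For nonincreasing $f$, each bound is updated using the other. On a tree their means are $m^\pm$. If the neighborhood of $i$ is a tree to depth $D+D'\ge|w|$, the probability of $\mathcal A$ given the wiring is thus at most
$$C_D\big[m^+(s)-m^-(s)+e(s,D')\big].$$
This is arbitrarily small if first $s$ and then $D'$ is large. If the neighborhood is not a tree and $\sigma_w(i)=\sigma_{w'}(i')$, at least three draws are marked, which has probability $O(\varepsilon^3)$. This proves Eq. (S7).

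Let $N$, $L$ and $D$ tend to infinity in Eq. (S6), in that order. Dominated convergence and Eq. (S5) give
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \varepsilon^{-1}\,\mathrm E|\bar n(t)-\bar n^L(t)|=0 .$$
Theorem 1 applies to $n^L$. On the tree, the same bounding processes show that the signal started at $-L$ converges in $L^2$ to a stationary signal. The kernel of $\mathcal R$ is integrable, so the normalized processes (5) converge in law as $L\to\infty$, uniformly in $N$. This proves (a). ∎

### Proof of Theorem 3(b)

Put $J=|\bar J|$, and let $A_{ij}=1$ if $j$ is an input of $i$. Write $A=K\mathbf 1\mathbf 1^T/N+A_0$, so that $A_0\mathbf 1=0$.

For $K\ge3$, a uniform simple $K$-regular bipartite graph has second adjacency eigenvalue at most $2\sqrt{K-1}+o(1)$ with probability tending to one [13]. The absence of repeated inputs and self-connections has probability bounded below. Hence Theorem 1 remains valid after conditioning, and we may assume $\|A_0\|\le3\sqrt K$. For $K\le2$ this bound is automatic.

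Let $P_t$ be the semigroup of the network, and let $\nabla_jg$ be the difference of $g$ between $x_j=1$ and $x_j=0$. The next lemma is a gradient estimate of Bakry–Émery type [14]. The inhibitory feedback is of order $\sqrt K$, and we absorb it by giving the uniform direction a small weight.

**Lemma 2.** *If $J\le J_0(b)$ and $N\ge K^{3/2}$, then every $g:\{0,1\}^N\to\mathbb R$ satisfies*
$$|\nabla P_tg|^2\le\sqrt K\,e^{-t}\,P_t|\nabla g|^2 .$$

*Proof.* Constants in this proof depend only on $b$, and we take $J\le1$. The generator is $\mathcal Lg=\sum_i(f_i-x_i)\nabla_ig$, where $f_i=\varphi(u_i)$ is the gain of unit $i$. Its flip rate satisfies $r_i\ge f_i(1-f_i)$. Put $\xi=\nabla g$, $H_{ij}=\nabla_i\nabla_jg$ and $B_{ij}=\nabla_jf_i$. The product rule gives
$$\nabla_j\mathcal Lg=\mathcal L\xi_j-\xi_j+\sum_iB_{ij}\big[\xi_i+(1-2x_j)H_{ij}\big].$$

Decompose $\xi=\xi_\perp+z\mathbf 1$ with $\xi_\perp\perp\mathbf 1$. Define
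$$\zeta=\Pi\xi=\xi_\perp+K^{-1/2}z\mathbf 1,\qquad Q(\xi)=\xi^T\Pi\xi .$$
Then $|\xi_\perp|^2\le|\zeta|^2\le Q(\xi)$, and
$$\mathcal LQ(\xi)-2\zeta\cdot\nabla\mathcal Lg=2Q(\xi)-2\xi^TB\zeta+\sum_i\big[r_iQ(H_{i\cdot})-2Z^i\cdot H_{i\cdot}\big],\tag{S8}$$
where $Z^i_j=(1-2x_j)B_{ij}\zeta_j$.

The vector $Z^i$ has at most $K$ nonzero entries, so
$$(Z^i)^T\Pi^{-1}Z^i\le(1+K^{3/2}/N)|Z^i|^2\le2|Z^i|^2.$$
By Eq. (9), $B_{ij}^2\le bJ^2r_iA_{ij}/K$. Completing the square, the last sum in Eq. (S8) is at least $-2bJ^2Q(\xi)$.

Now put $s_i=\varphi'(u_i)\in[0,\sqrt b]$ and $\|\xi\|_s^2=\sum_is_i\xi_i^2$. By Eq. (9),
$$B_{ij}=-\frac J{\sqrt K}s_iA_{ij}+E_{ij},\qquad|E_{ij}|\le\frac{J^2}K\sqrt{bs_i}\,A_{ij}.$$
The choice of $\Pi$ gives $K^{-1/2}A\zeta=\xi-\xi_\perp+K^{-1/2}A_0\xi_\perp$. By the Cauchy–Schwarz inequality,
$$\xi^TB\zeta\le-J\|\xi\|_s^2+C_0J\|\xi\|_s\,Q(\xi)^{1/2}\le C_0'J\,Q(\xi).$$

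For small $J$, the right side of Eq. (S8) is therefore at least $Q(\xi)$. It follows that $e^{-s}P_s[Q(\nabla P_{t-s}g)]$ is nondecreasing in $s\in[0,t]$. Since $K^{-1/2}|\xi|^2\le Q(\xi)\le|\xi|^2$, the lemma follows. ∎

We record two consequences. First, the oscillation of any $g$ is at most $2\sqrt N\sup|\nabla g|$. To see this, move from one state to another by always flipping the remaining coordinate with the smallest $|\nabla_jg|$. Hence
$$\operatorname{osc}P_tg\le C_0e^{-t/2}\sqrt N\,\sup|\nabla g|.\tag{S9}$$
For indicator functions this gives mixing in time $O(\log N)$. For $g=\bar n$, together with Theorem 1, it gives $\langle\bar n\rangle\to m_*$.

Second, the variance of $g(n(t))$ from a fixed state equals $\int_0^tP_u\big[\sum_ir_i(\nabla_iP_{t-u}g)^2\big]du$. Lemma 2, with the Efron–Stein inequality for the initial state, gives
$$\mathrm{Var}\,g\le C_0\sup|\nabla g|^2 .\tag{S10}$$
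This holds at every time from a product law, and hence also under the invariant measure.

Now fix a linear combination $X=\sqrt N\sum_l\beta_l\bar n(t_l)$ with $t_l\ge0$. Let $X^L$ be its counterpart for $n^L$, and fix $0<s<L$. All expectations below are given the wiring. By Lemma 2 and Eq. (S10), the conditional mean of $X$ given the state at time $-s$ has variance at most $C_0e^{-s}$. The same holds for $X^L$.

Given that state $x$, approximate each unit by freezing the units at distance $D$ from it. Successive approximations differ with probability at most $2e(T,D)$, where $T=s+\max_lt_l$. Each such difference is independent of all but $C_0^{D+1}$ of the others, because the degrees are bounded. Summing over depths, $X-\mathrm E[X\mid x]$ differs from its centered depth-$D$ version by an $L^2$ error that vanishes as $D\to\infty$, uniformly in $x$ and $N$.

The depth-$D$ version is a normalized sum of bounded variables with a dependency graph of bounded degree. Its conditional cumulants of order $q\ge3$ are $O(N^{1-q/2})$, uniformly in $x$. It is thus conditionally asymptotically normal, with a bounded variance $W(x)$ that satisfies $|\nabla_jW|\le C_{s,D}/N$.

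By Eq. (S10), $W$ concentrates around its mean for both processes. By Eq. (S9), the two means differ by at most $C_{s,D}e^{-(L-s)/2}$. For $n^L$, the mean of $W$ equals $\mathrm{Var}\,X^L$ up to the two errors just estimated. Finally, $\mathrm{Var}\,X^L$ converges in probability to the value prescribed by Eq. (4), by Theorem 1 and the fourth-moment bound in its proof.

Let $N$, $L$, $D$ and $s$ tend to infinity, in that order. Then $X-\mathrm EX$ converges to the normal law with the stationary covariance of $\Gamma$. The Cramér–Wold device completes the proof. ∎

### Proof of Theorem 4

Explore finitely many uniform roots to a fixed depth. Each stub draw equals unit $j$ with limiting probability $\rho_j$, independently of the other draws. Two draws coincide at a unit with index above $H$ with probability $O(p_{H+1}+1/N)$, and $p_{H+1}\le1/H$. The explored graph therefore converges in law to the one obtained by attaching the roots, as new units, to the core network. By Eq. (S1), all joint moments of the root states converge, also for several runs on one wiring.

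Condition on the core and its trajectories. The roots are then i.i.d., and we call their mean $\mu(t)$. The inputs of a root are conditionally independent, each with mean $\rho_0\mu(t)+\sum_j\rho_jh_j(t)$. Thus $\mu$ solves Eq. (10), and the joint moments of $\bar n$ converge to those of $\mu$. These variables are bounded, so their laws converge.

Finally, $\dot\mu(0+)=-m(0)+F\big(\rho_0m(0)+\sum_j\rho_jh_j(0)\big)$. If $\rho_1>0$ and $F$ is strictly monotone, this is nonconstant for every wiring of the core. ∎
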